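\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{A Sharp Performance Bound for Hallucinated Reward Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flawed dynamics model can support planning as long as its rollouts predict the right rewards. \citet{talvitie2018} made this precise by bounding value error by \emph{hallucinated reward error}, in deterministic environments and for a blind rollout policy. This paper determines what such an error costs in control performance. Suppose that some pair of dynamics and reward models in the class has error at most $\epsilon$. We prove an error bound that also applies to stochastic environments and state-dependent policies, and derive from it a no-regret algorithm. With $A$ actions, discount factor $\gamma$, and $A^k$ times polynomially many samples, the algorithm loses at most $2\epsilon/(1-\gamma^k)$ plus vanishing terms. A matching lower bound shows that, for horizon $H = 1/(1-\gamma)$, the minimax loss with $n$ samples is $(2+o(1))\,\epsilon H/\log_A n$ whenever $n$ is superpolynomial and subexponential in $H$.
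\end{abstract}

\section{Introduction}\label{sec:intro}

An agent using model-based reinforcement learning (MBRL) makes decisions by simulating their consequences in a learned model. In large problems the model class is usually \emph{misspecified}, and the simulation soon reaches states that the environment could never produce. The quality of a plan then depends on the rewards assigned to these hallucinated states.

\citet{talvitie2018} showed how to account for this. Execute the same actions in the model and in the environment, and add up the discounted differences between the two reward sequences. This hallucinated reward error bounds the error in the model's values, and it leads to a performance guarantee for the Hallucinated DAgger-MC algorithm. The result requires deterministic dynamics and a rollout policy that ignores the state. The guarantee multiplies the error by the horizon and by a distribution mismatch coefficient, and it has an additive term that persists even with a perfect model. It also does not compete with the best \emph{pair} of dynamics and reward models, a limitation that the paper points out.

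This paper asks for the best guarantee of this kind. If some pair in the class has hallucinated reward error at most $\epsilon$, then an agent that was told the pair could plan with it and lose at most $2\epsilon$. How much must an agent lose when it has to learn from $n$ samples?

\subsection{An Example}\label{sec:example}

Picture a corridor of doors, each with a keypad. A $k$-digit number is displayed at each door, and the door's combination is that number plus a secret offset shared by all doors. The agent presses $k$ keys, receives $2\epsilon$ if it entered the combination, and moves on in either case. Once the first key is pressed, the display is scrambled.

Now suppose the dynamics model has one flaw: its display is never scrambled. Every half-entered combination in a model rollout is then a hallucinated state. A reward model that knows the offset can score these states perfectly. It is at a loss only when a rollout begins at a real, scrambled display, where it can hedge by predicting $\epsilon$. Its total error over any rollout is therefore at most $\epsilon$, however long the corridor is.

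Learning the offset is another matter. Starting at an untouched door, the agent needs about $A^k$ attempts to see any reward, where $A$ is the number of keys. It does not help to be dropped into the middle of an expert's attempt, because the display there is already scrambled. With far fewer than $A^k$ samples the agent loses $2\epsilon$ every $k$ steps, or roughly $2\epsilon/(1-\gamma^k)$ in total.

We will show that this example is essentially the worst case. Section~\ref{sec:bound} proves an error bound based on checking a model against $k$ steps of real experience. Section~\ref{sec:implications} relates it to earlier work and uses it to obtain our main result (Theorem~\ref{thm:main}), an algorithm with leading loss term $2\epsilon/(1-\gamma^k)$. The algorithm competes with the best pair of models, allows stochastic dynamics and state-dependent policies, and has no error floor when $\epsilon = 0$. Section~\ref{sec:lower} turns the example into a lower bound that matches the leading constant (Corollary~\ref{cor:minimax}).

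\section{Background}\label{sec:background}

The environment is a Markov decision process (MDP) with a countable state set $\cS$, an action set $\cA$ of finite size $A \ge 2$, initial distribution $\mu$, transition distributions $P_s^a$, rewards $R_s^a \in [0,M]$, and discount factor $\gamma \in (0,1)$. We write $H = 1/(1-\gamma)$, so that all values lie in $[0,MH]$. The expected discounted return of a policy $\pi$ from $\mu$ is $J(\pi)$, and $(x)_+ = \max(x,0)$.

A \emph{model} is a pair $f = (\hat P, \hat R)$ defined on a countable set $\hat\cS \supseteq \cS$, with $\hat R$ taking values in $[0,M]$. The model class $\cF$ is an arbitrary set of pairs, for instance the product of a dynamics class and a reward class.

A \emph{rollout policy} is a sequence $\rho = (\rho_1,\rho_2,\dots)$ of maps from $\hat\cS$ to distributions over actions. Its shift by $j$ steps is $\rho^{+j} = (\rho_{j+1},\rho_{j+2},\dots)$. Its value from $s$ is $V^\rho(s)$ in the environment and $V^\rho_f(s)$ in model $f$. We fix a set $\Pi$ of rollout policies that is closed under shifts, and consider two settings.
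\begin{itemize}
\item In the \emph{deterministic setting}, $P$ is deterministic and $\Pi$ is the set of all infinite action sequences. Models may be stochastic. Values are continuous on the compact set $\Pi$, so the maxima below are attained.
\item In the \emph{stochastic setting}, $P$ is arbitrary and $\Pi$ is finite. For instance, $\Pi$ may be any finite set of stationary, state-dependent policies. Our bounds depend on $\ln|\Pi|$.
\end{itemize}
A \emph{plan} $\pi$ observes the initial state, selects a member of $\Pi$ (possibly at random), and follows it forever. Its return in model $f$ is $J_f(\pi)$. In the deterministic setting every policy is equivalent to a plan, since it induces a distribution over action sequences from each initial state. For a distribution $p$ over models, a subscript $p$ denotes an average over $f \sim p$, as in $V_p^\rho$ and $J_p$.

As in \citet{ross2012} and \citet{talvitie2018}, the agent has an \emph{exploration distribution} $\nu$ over state-action pairs, whose state marginal we write as $\nu(s)$. Its mismatch with $\pi$ is
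\[
c_\nu^\pi = \sup_s \frac{(1-\gamma)\sum_{t \ge 1}\gamma^{t-1}\Pr^\pi(s_t = s)}{\nu(s)},
\]
with $0/0 = 0$. A \emph{query} is a draw from $\mu$, a draw from $\nu$, or the execution of one action in a previously observed state. An algorithm is \emph{forward-only} if it acts only in the most recently observed state.

\subsection{Bounding Performance with Hallucinated Error}

A rollout policy is \emph{blind} if its actions do not depend on the states visited, that is, if it is a mixture of action sequences. The result that we set out to improve is the following.

\begin{theorem}[\citealp{talvitie2018}, Theorems 5 and 8]\label{thm:old}
Let $P$ be deterministic and $\rho$ blind. Let $s_t$ and $z_t$ be the environment and model states reached from a common start by the same actions $a_t$. The $T$-step value error of the model is at most
\begin{equation}\label{eq:old}
\sum_{t=1}^T \gamma^{t-1}\E\big|R_{s_t}^{a_t} - \hat R_{z_t}^{a_t}\big|.
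\end{equation}
Moreover, the output $\bar\pi$ of Hallucinated DAgger-MC satisfies, for every policy $\pi$,
\begin{equation}\label{eq:oldcontrol}
J(\pi) - J(\bar\pi) \le 4CH(\bar\epsilon_{\mathcal R} + \bar\epsilon_{rrgt}) + \bar\epsilon_{mc}.
\end{equation}
\end{theorem}

Here $C \ge c_\nu^\pi$ is the mismatch coefficient over state-action pairs. The term $\bar\epsilon_{\mathcal R}$ is the smallest average of \eqref{eq:old} over the training rollouts that a reward model can attain, given the dynamics models that were learned, and $\bar\epsilon_{rrgt}$ is the reward learner's average regret. The planner term satisfies $\bar\epsilon_{mc} \ge 2H\|\mathcal T V_T^\rho - V_T^\rho\|_\infty$, where $\mathcal T$ is the Bellman optimality operator and $V_T^\rho$ is the $T$-step value of $\rho$.

\subsection{The Limits of a Single Rollout Policy}

The planner term is large enough that the rollout policy itself meets guarantee \eqref{eq:oldcontrol}.

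\begin{lemma}\label{lem:floor}
For every policy $\pi$, $J(\pi) - J(\rho) \le \bar\epsilon_{mc}/2$.
\end{lemma}
\begin{proof}
Since $\mathcal T$ is a $\gamma$-contraction with fixed point $V^*$, we have $\|V^* - V_T^\rho\|_\infty \le H\|\mathcal TV_T^\rho - V_T^\rho\|_\infty$. Rewards are nonnegative, so $V^\rho \ge V^\rho_T$.
\end{proof}

To certify more, we will need the model to evaluate many policies. It is not enough to minimize \eqref{eq:old} under $\rho$ and then use a stronger planner. \citet{jiang2024} showed that multi-step reward prediction under random actions can need exponentially many rollouts to expose a bad model, even if the data cover every environment state. He also showed that in stochastic environments such a loss can prefer a wrong model to the true one. The next section addresses both difficulties.

\section{Extending the Error Bound}\label{sec:bound}

We first need a version of \eqref{eq:old} that does not charge the model for the environment's randomness. Let $r_t$ and $\hat r_t$ be the rewards at step $t$ when $\rho$ is run from $s \in \cS$ in the environment and in $f$, respectively. Define the hallucinated reward error to be
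\[
h_f(s,\rho) = \inf \E \sum_{t\ge1}\gamma^{t-1}|r_t - \hat r_t|,
\]
where the infimum is over all couplings of the two rollouts. In the deterministic setting the environment's rollout is not random, so $h_f$ is exactly \eqref{eq:old} with $T = \infty$. Comparing processes through couplings is standard \citep{ferns2004,calo2024}, and the following extension of Theorems 5 and 6 of \citet{talvitie2018} is routine.

\begin{lemma}\label{lem:coupling}
For every MDP, model $f$, rollout policy $\rho$, and $s \in \cS$,
\[
|V^\rho(s) - V_f^\rho(s)| \le h_f(s,\rho) \le \sum_{t \ge 1}\gamma^{t-1}\E\Big[\big|R_{s_t}^{a_t} - \hat R_{s_t}^{a_t}\big| + \tfrac{\gamma MH}{2}\big\|P_{s_t}^{a_t} - \hat P_{s_t}^{a_t}\big\|_1\Big],
\]
where the expectation is over the environment's rollout.
\end{lemma}
\begin{proof}
Under any coupling, $V^\rho(s) - V_f^\rho(s) = \E\sum_t\gamma^{t-1}(r_t - \hat r_t)$, which gives the first inequality. For the second, use common actions and maximally coupled transitions until the two states first differ, and continue independently afterwards. The rollouts first separate at transition $t$ with probability at most $\frac12\E\|P_{s_t}^{a_t} - \hat P_{s_t}^{a_t}\|_1$. In that case the later steps contribute at most $\gamma^tMH$.
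\end{proof}

In particular, a perfect model has zero error. For a finite class we let
\[
\epsilon^* = \min_{f \in \cF}\ \sup_{s\in\cS,\ \rho\in\Pi} h_f(s,\rho).
\]
By Lemma~\ref{lem:coupling}, the best plan in the minimizing model is within $2\epsilon^*$ of the best plan in the environment.

The agent cannot afford to measure $h_f(s,\rho)$ for every $\rho$. It can, however, try every sequence of $k$ actions and let the model supply the remainder of each rollout. Fix $k \ge 1$ and define the \emph{splice error}
\[
\delta_f(s,\rho) = \E\Big[\sum_{t=1}^k\gamma^{t-1}r_t + \gamma^kV_f^{\rho^{+k}}(s_{k+1})\Big] - V_f^\rho(s),
\]
where the expectation is over $k$ steps of $\rho$ in the environment, starting at $s_1 = s$. This is a $k$-step Bellman residual of the model's own values. The next lemma shows that its size is controlled by hallucinated reward error, with a constant that does not grow with $k$.

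\begin{lemma}\label{lem:splice}
Let $g_f(s,\rho) = V^\rho(s) - V_f^\rho(s)$. Then
\begin{equation}\label{eq:identity}
\delta_f(s,\rho) = g_f(s,\rho) - \gamma^k\E\big[g_f(s_{k+1},\rho^{+k})\big].
\end{equation}
Consequently, for every $\epsilon \ge 0$,
\begin{equation}\label{eq:excess}
\big(|\delta_f(s,\rho)| - (1+\gamma^k)\epsilon\big)_+ \le \big(h_f(s,\rho) - \epsilon\big)_+ + \gamma^k\E\big(h_f(s_{k+1},\rho^{+k}) - \epsilon\big)_+.
\end{equation}
\end{lemma}
\begin{proof}
Substitute $\E\sum_{t \le k}\gamma^{t-1}r_t = V^\rho(s) - \gamma^k\E V^{\rho^{+k}}(s_{k+1})$ into the definition of $\delta_f$ to get \eqref{eq:identity}. Then apply $|g_f| \le h_f \le \epsilon + (h_f - \epsilon)_+$ to both terms.
\end{proof}

A long rollout, on the other hand, incurs splice error only once every $k$ steps. This gives the new error bound. It applies to any plan whose \emph{states} are covered by $\nu$, even if the plan's action sequence has never been tried.

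\begin{theorem}\label{thm:bound}
For every distribution $p$ over models, every $\tau \ge 0$, and every plan $\pi$ with $c_\nu^\pi < \infty$,
\[
J(\pi) - J_p(\pi) \le \frac{\tau}{1-\gamma^k} + c_\nu^\pi H\E_{x\sim\nu}\Big(\max_{\rho\in\Pi}\delta_p(x,\rho) - \tau\Big)_+.
\]
The same bound holds for $J_p(\pi) - J(\pi)$ with $-\delta_p$ in place of $\delta_p$.
\end{theorem}
\begin{proof}
Let $\rho$ be the rollout policy selected by $\pi$, and let $s_1,s_2,\dots$ be the resulting environment states. Average \eqref{eq:identity} over $f \sim p$ and iterate it. Since $g_f$ is bounded, the remainder vanishes, and
\[
J(\pi) - J_p(\pi) = \sum_{j\ge0}\gamma^{jk}\E\big[\delta_p(s_{jk+1},\rho^{+jk})\big].
\]
Let $e(x) = (\max_{\rho'\in\Pi}\delta_p(x,\rho') - \tau)_+$. Because $\Pi$ is closed under shifts, $\delta_p(s_{jk+1},\rho^{+jk}) \le \tau + e(s_{jk+1})$. The $\tau$ terms sum to $\tau/(1-\gamma^k)$. Since $e \ge 0$, the remaining terms satisfy
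\[
\sum_{j\ge0}\gamma^{jk}\E e(s_{jk+1}) \le \sum_{t\ge1}\gamma^{t-1}\E e(s_t) \le c_\nu^\pi H\E_{x\sim\nu}e(x).
\]
Reversing signs gives the second claim.
\end{proof}

The mismatch coefficient multiplies only the part of the splice error that exceeds the tolerance $\tau$. If a model has $h_f \le \epsilon$ everywhere, then by \eqref{eq:excess} that part is zero at $\tau = (1+\gamma^k)\epsilon$. We next use this to choose among models.

\section{Implications for MBRL}\label{sec:implications}

Theorem~\ref{thm:bound} limits how far a model can underestimate a covered plan. A model may still overestimate plans that leave the support of $\nu$. The remedy is to favor models that predict low returns while keeping their splice error small. This is the principle of Bellman-consistent pessimism \citep{xie2021}, which \citet{uehara2022} applied to models fitted by likelihood. The other ingredients also have precedents. The reduction of MBRL to no-regret learning is due to \citet{ross2012}, and \citet{vemula2023} gave a version with one-step, value-based losses. Multi-step value equivalence was studied by \citet{grimm2021}. Factors of $1/(1-\gamma^k)$ are familiar from non-stationary and multi-step dynamic programming \citep{scherrer2012,efroni2018}. The combination of a tolerance and an expected excess is the formula of \citet{rockafellar2000} for conditional value at risk. For stochastic models, \citet{voelcker2025} correct the bias of sampled value-aware losses, whereas we avoid it by comparing expectations.

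The closest results on the \emph{size} of the loss concern value functions. \citet{amortila2024} obtain loss $O(H\epsilon)$, with no mismatch factor on $\epsilon$, for classes that approximate Bellman backups uniformly to within $\epsilon$. \citet{du2024} obtain $O(H\epsilon)$ when the optimal $Q$-function is within $\epsilon$ of a sparse linear function. They also show that loss of order $H\epsilon/k$ requires $\exp(\Omega(k))$ samples in that setting, so their two bounds differ by a logarithmic factor. These results measure misspecification differently and do not imply ours. For hallucinated reward error we show that the factor $H$ can actually be divided by $\log_A n$, and we find the leading constant.

\subsection{Learning Dynamics and Rewards Together}\label{sec:alg}

Our algorithm, Splice-and-Plan, takes a depth $k$ and a bound $c \ge 1$ on the mismatch. An online learner maintains a distribution over pairs $(f,\tau)$, each consisting of a model and a tolerance. In each of $N$ iterations the algorithm draws $s \sim \mu$ and finds the rollout policy $\rho$ with the highest average predicted value. It then draws $x \sim \nu$, samples $m$ trees of depth $k$ from $x$, and finds the rollout policy $\sigma$ with the largest average estimated splice error $\hat\delta$. The learner receives the loss
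\begin{equation}\label{eq:loss}
\ell(f,\tau) = V_f^\rho(s) + \frac{\tau}{1-\gamma^k} + cH\big(\hat\delta_f(x,\sigma) - \tau\big)_+.
\end{equation}
The output $\bar\pi$ is the uniform mixture of the $N$ plans. The algorithm makes at most $2N(1+mA^k)$ queries.

The guarantee involves three quantities, defined formally in the appendix.
\begin{itemize}
\item $\epsilon_{rgt}$ is the learner's expected average regret.
\item $\epsilon_{smp}$ is the sampling error of the trees. It is $0$ in the deterministic setting, where $m = 1$, and $cMH^2\sqrt{\ln(1+|\Pi|)/(2m)}$ in the stochastic setting.
\item $\bar\xi$ is the training distribution. It picks a random iteration and then one of $(s,\rho)$, $(x,\sigma)$, and the continuation of $(x,\sigma)$ after $k$ real steps.
\end{itemize}

\begin{theorem}\label{thm:main}
In either setting, for every plan $\pi$ with $c_\nu^\pi \le c$, every model $f \in \cF$, and every $\epsilon \in [0,MH]$, Splice-and-Plan satisfies
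\[
J(\pi) - \E J(\bar\pi) \le \frac{2\epsilon}{1-\gamma^k} + 3cH\E_{(s,\rho)\sim\bar\xi}\big(h_f(s,\rho) - \epsilon\big)_+ + \epsilon_{rgt} + \epsilon_{smp}.
\]
If $\cF$ is finite, there is a learner with $\epsilon_{rgt} \le 4cMH^2\big(\sqrt{\ln(N|\cF|)/(2N)} + 1/N\big)$, and
\[
J(\pi) - \E J(\bar\pi) \le \frac{2\epsilon^*}{1-\gamma^k} + \epsilon_{rgt} + \epsilon_{smp}.
\]
\end{theorem}

Taking $\epsilon = 0$ gives a bound of the same form as \eqref{eq:oldcontrol}: a multiple of the average hallucinated reward error on the algorithm's own training rollouts, plus regret. Now, though, the comparison is with every pair of dynamics and reward models, and $\bar\epsilon_{mc}$ is absent. Taking $\epsilon > 0$ improves the multiplier on all error up to level $\epsilon$, from $4CH$ in \eqref{eq:oldcontrol} to $2/(1-\gamma^k) \le 2 + 2H/k$. The algorithm does not need to know $\epsilon$, and it does not need a separate dynamics model for each rollout depth.

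These gains have costs. The training rollouts follow policies chosen by the algorithm, so a model must be accurate for more than one fixed rollout policy. Each iteration also solves two optimization problems over $\Pi$, which is more demanding than one-ply Monte Carlo. (Approximate solutions suffice, as explained in the appendix.) Finally, building a tree requires returning to earlier states. In the deterministic setting this last requirement can be dropped, so that the access to the environment is the same as in \citet{talvitie2018}.

\begin{theorem}\label{thm:forward}
Consider the deterministic setting with finite $\cF$. For all $k,K,N \ge 1$ there is a forward-only algorithm that makes $(k+1)K + N$ queries, knows neither $\epsilon^*$ nor $c_\nu^\pi$, and satisfies, for every policy $\pi$,
\[
J(\pi) - \E J(\bar\pi) \le \frac{2\epsilon^*}{1-\gamma^k} + MH^2\bigg(\frac{c_\nu^\pi A^k(1+\ln|\cF|)}{K} + \sqrt{\frac{2\ln|\cF|}{N}}\bigg).
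\]
\end{theorem}

Both theorems are proved in the appendix. We now show that their leading term cannot be improved.

\section{Tightness of the Bound}\label{sec:lower}

This section formalizes the corridor of Section~\ref{sec:example}. The idea of chaining locks that each hide a small reward comes from \citet{du2024}. In their construction the approximate value function says nothing about which actions to take, and there is no exploration distribution. Here the class must contain a model that yields a $2\epsilon$-optimal plan, and the agent may reset to the optimal policy's own states. The scrambled display keeps those resets from revealing the model. Hiding information behind observations that never repeat is a known device in lower bounds for policy learning \citep[see][]{krishnamurthy2025}; that paper also introduced the form of access allowed here, under the name hybrid resets.

\begin{theorem}\label{thm:lower}
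Let $k \ge 2$, $L \ge 1$, $n \ge 0$, and $0 < \epsilon \le M/2$. There is a family of finite deterministic MDPs and a class $\cF$, consisting of one deterministic dynamics model paired with $A^{k-1}$ reward models, with the following properties. In every member of the family, $\epsilon^* \le \epsilon$ and $\nu$ is the discounted state-action distribution of an optimal policy $\pi^*$. For every algorithm that makes at most $n$ queries and outputs a possibly history-dependent policy $\hat\pi$, some member has
\[
J(\pi^*) - \E J(\hat\pi) \ge \frac{2\epsilon}{1-\gamma^k}\big(1-\gamma^{k(L+1)}\big)\Big(1 - \frac{n+L+1}{A^{k-1}}\Big) - \frac{2\epsilon}{A}.
\]
\end{theorem}
\begin{proof}
\emph{The environments.} Identify $\cA$ with $\mathbb Z_A$. Let $G = \mathbb Z_A^k$, $\Theta = \{\theta\in G : \theta_1 = 0\}$, and $Y = (n+1)^2A^k$. An environment is specified by an offset $\theta\in\Theta$ and, for each \emph{tag} $y \in \{1,\dots,Y\}$, an action $a_y$ and \emph{pads} $b_{y,1},\dots,b_{y,L} \in G$. It has an absorbing state with reward $0$ and three other kinds of state, in which $v$ and the $x_j$ range over $G$.
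\begin{itemize}
\item In $\mathrm{start}(y,x_{1:L})$, action $a$ pays $2\epsilon\,\one[a = a_y]$ and leads to $\mathrm{door}(y,1,x_{1:L})$.
\item In $\mathrm{door}(y,j,x_{j:L})$, action $a$ pays $0$ and leads to $\mathrm{keypad}(y,j,v,u,x_{j+1:L})$ with $v = x_j + b_{y,j}$ and $u = (a)$.
\item In $\mathrm{keypad}(y,j,v,u,x_{j+1:L})$, the string $u$ has between $1$ and $k-1$ actions. If $|u| < k-1$, action $a$ pays $0$ and is appended to $u$. If $|u| = k-1$, we call $a$ the \emph{final key}. It pays $2\epsilon\,\one[ua = v - b_{y,j} + \theta]$ and leads to $\mathrm{door}(y,j+1,x_{j+1:L})$, or to the absorbing state if $j = L$.
\end{itemize}
Let $\mu$ be uniform over start states. The optimal policy $\pi^*$ plays $a_y$, enters $x_j + \theta = v - b_{y,j} + \theta$ at each door $j$, and plays $0$ in the absorbing state. Rewards are available only at times $1, k+1,\dots,Lk+1$, so
\[
J(\pi^*) = 2\epsilon\,\frac{1-\gamma^{k(L+1)}}{1-\gamma^k}.
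\]
A draw from $\nu$ picks a time $t \ge 1$ with probability $(1-\gamma)\gamma^{t-1}$, runs $\pi^*$ from $\mu$, and returns the state and action at time $t$.

\emph{The models.} Add a hallucinated copy $\mathrm{keypad}'$ of each keypad state. From a door, the dynamics model moves to the hallucinated copy with $v = x_j$. It then appends actions as usual, and after the final key it moves to the next door or to the absorbing state. Elsewhere it agrees with the environment. It depends on none of the hidden parameters.

For $\theta'\in\Theta$, the reward model $\hat R_{\theta'}$ pays $2\epsilon\,\one[ua = v + \theta']$ for a final key in a hallucinated state. It pays $\epsilon$ in start states and for a final key in a real state, and pays $0$ otherwise. Roll out $\hat R_\theta$ from any real state under any action sequence. Every door whose first key is pressed during the rollout is scored exactly. At most one other reward is mispredicted, and it is off by $\epsilon$. Hence $\epsilon^* \le \epsilon$.

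\emph{What the agent can learn.} Draw $\theta$, the $a_y$, and the pads independently and uniformly. Consider the $n$ queries followed by one evaluation episode of $\hat\pi$. Together they contain at most $n+1$ resets. Each reset has an independent uniform tag $y$, independent uniform $x_{1:L}$, and a time $t$ (with $t = 1$ for a draw from $\mu$). Draw the $n+1$ tags in advance. They fail to be distinct with probability at most $(n+1)^2/Y \le A^{1-k}$. Condition on any distinct values for them.

For a given reset, call door $j$ \emph{fresh} if its first key has not been pressed before time $t$. Define the reset's \emph{record} to consist of $t$, $y$, $a_y$, and, for each $j$, the pair
\[
(x_j + b_{y,j},\ x_j) \ \text{ if door $j$ is fresh}, \qquad (x_j + b_{y,j},\ x_j + \theta) \ \text{ otherwise}.
\]
No earlier reset involves these $x_j$, $b_{y,j}$, or $a_y$. Thus, given $\theta$, $t$, and the earlier records, $a_y$ and the $L$ pairs are independent and uniform. The records can therefore be generated from random bits that are independent of $\theta$.

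The state returned by a reset is a function of its record. So is the action returned by $\nu$: at a door it is the first coordinate of $x_j$, because $\theta_1 = 0$, and at a keypad it is a coordinate of the recorded $x_j + \theta$. Every transition and reward reachable from the reset is likewise determined by the record and the agent's actions, with one exception. The final key at a fresh door reveals whether $ua - x_j = \theta$. Call this a \emph{guess}.

There are at most $n + L$ guesses. Fix the random bits of the records and of the agent, and list the values guessed when every answer is negative. This list does not depend on $\theta$, and the actual run contains a correct guess only if $\theta$ is on it. So a correct guess occurs with probability at most $(n+L)/A^{k-1}$.

Every door in the evaluation episode is fresh, so without a correct guess no door pays. The episode's first action equals $a_y$ with probability $1/A$, since its tag is new. Accounting also for repeated tags,
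\[
\E J(\hat\pi) \le \frac{2\epsilon}{A} + \frac{n+L+1}{A^{k-1}}\,J(\pi^*).
\]
This holds on average over the family, and hence for some member.
\end{proof}

The dynamics model in this construction is fixed, and all of the reward models agree on every real state. The entire loss comes from having to learn the rewards of hallucinated states.

\subsection{The Minimax Loss}

Fix $A$, $M$, $c \ge 1$, and $0 < \epsilon \le M/2$. Consider all problems in the deterministic setting with $|\cF| \le e^H$, $\epsilon^* \le \epsilon$, and $c_\nu^{\pi^*} \le c$ for an optimal policy $\pi^*$. Let $\mathcal L(n,H)$ be the infimum, over algorithms that make $n$ queries, of the worst-case value of $J(\pi^*) - \E J(\hat\pi)$.

\begin{corollary}\label{cor:minimax}
Let $H\to\infty$ with $n \ge H^6$ and $\ln n = o(H)$. Then $\mathcal L(n,H) = \Theta(\epsilon H/\log_A n)$. If also $\ln n/\ln H\to\infty$, then
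\[
\mathcal L(n,H) = (2+o(1))\,\frac{\epsilon H}{\log_A n}.
\]
The same holds if algorithms are required to be forward-only.
\end{corollary}
\begin{proof}
Whenever $k = o(H)$, we have $1/(1-\gamma^k) = (1+o(1))H/k \to \infty$.

For the upper bound, apply Theorem~\ref{thm:forward} with $k = \lfloor\log_A(n/H^5)\rfloor$, $K = \lceil H^3\rceil A^k$, and $N = \lceil H^5\rceil$. This takes $o(n)$ queries, and the loss is at most $2\epsilon/(1-\gamma^k) + O(1)$.

For the lower bound, apply Theorem~\ref{thm:lower} with $k = \lceil\log_A(nH)\rceil + 1$ and $L = \lceil H\rceil$. For large $H$ we have $|\cF| \le AnH \le e^H$. Also $\gamma^{k(L+1)} \le e^{-k}\to0$ and $(n+L+1)/A^{k-1}\to0$. So the loss is at least $(2-o(1))\epsilon H/k$.

Both choices of $k$ are $\Theta(\log_A n)$, and both equal $\log_A n + O(\ln H)$.
\end{proof}

The upper bound $(2+o(1))\epsilon H/\log_A n$ carries over to the stochastic setting, relative to any plan with $c_\nu^\pi \le c$, provided that $\ln|\Pi|$ is polynomial in $H$. Polynomial $N$ and $m$ make $\epsilon_{rgt} + \epsilon_{smp} = O(1)$ in Theorem~\ref{thm:main}, which again leaves $k = \log_A n - O(\ln H)$.

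Two consequences bear on the questions raised by \citet{talvitie2018}. First, coming within a constant factor of the $2\epsilon$ guarantee of the best pair of models takes $A^{\Omega(H)}$ queries; this is Theorem~\ref{thm:lower} with $k$ a small constant multiple of $H$. Second, our upper bounds use $h_f$ only through $|V^\rho - V_f^\rho| \le h_f$, while the lower bound holds for $h_f$ itself. The corollary is therefore unchanged if $h_f$ is replaced by any tighter bound on the value error, including the value error itself.

\subsection{Linear Reward Models}

The experiments of \citet{talvitie2018} use rewards that are linear in binary features. The lower bound persists for convex classes of this kind, in polynomial dimension.

\begin{lemma}\label{lem:linear}
For every $\alpha \in (0,1]$, Theorem~\ref{thm:lower} holds, with $\epsilon^* \le (1+\alpha)\epsilon$, for a convex class of reward models that are linear in $O\big((A + (H+k)/\alpha)^2\big)$ binary features.
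\end{lemma}
\begin{proof}
We use a Reed--Solomon code. Let $q$ be the smallest prime that is at least $\max\{A,\ 2(H+k)/\alpha\}$. Read $w\in G$ as the coefficients of a polynomial over $\mathbb F_q$, and let $\phi(w) \in\{0,1\}^{q^2}$ be the indicator vector of its graph. Then $\langle\phi(w),\phi(w')\rangle$ equals $q$ if $w = w'$ and is less than $k$ otherwise.

In $\hat R_{\theta'}$, replace $\one[ua = v+\theta']$ by $\langle\phi(ua - v),\phi(\theta')\rangle/q$. One further binary feature marks the state-action pairs that are assigned $\epsilon$. Take the convex hull of these reward models; all of them have values in $[0,2\epsilon]$. The error of $\hat R_\theta$ grows by at most $2\epsilon k/q$ per door. Since $k/(1-\gamma^k) \le H + k$, it grows by at most $\alpha\epsilon$ in total. The class is the same for every environment in the family, so the rest of the proof is unaffected.
\end{proof}

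\section{Conclusion}

We have determined the worst-case control loss caused by a uniform bound $\epsilon$ on hallucinated reward error. Checking models against $k$ real steps gives loss $2\epsilon/(1-\gamma^k)$ at a sample cost proportional to $A^k$. The resulting rate, $2\epsilon H/\log_A n$, is optimal even when the dynamics model is given and the exploration distribution is ideal. The guarantee extends to stochastic environments, where it is relative to a class of policies and uses the ability to return to earlier states. We have not shown that this ability is necessary, nor addressed the computational cost of planning.

\begin{thebibliography}{99}

\bibitem[Amortila et~al.(2024)]{amortila2024}
Amortila, P., Cao, T., and Krishnamurthy, A.
\newblock Mitigating covariate shift in misspecified regression with applications to reinforcement learning.
\newblock arXiv:2401.12216, 2024.

\bibitem[Calo et~al.(2024)]{calo2024}
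Calo, S., Jonsson, A., Neu, G., Schwartz, L., and Segovia-Aguas, J.
\newblock Bisimulation metrics are optimal transport distances, and can be computed efficiently.
\newblock arXiv:2406.04056, 2024.

\bibitem[Cesa-Bianchi \& Lugosi(2006)]{cesabianchi2006}
Cesa-Bianchi, N. and Lugosi, G.
\newblock \emph{Prediction, Learning, and Games}.
\newblock Cambridge University Press, 2006.

\bibitem[Du et~al.(2024)]{du2024}
Du, A.~Y., Yang, L.~F., and Wang, R.
\newblock Misspecified $Q$-learning with sparse linear function approximation: Tight bounds on approximation error.
\newblock arXiv:2407.13622, 2024.

\bibitem[Efroni et~al.(2018)]{efroni2018}
Efroni, Y., Dalal, G., Scherrer, B., and Mannor, S.
\newblock Beyond the one-step greedy approach in reinforcement learning.
\newblock In \emph{ICML}, 2018.

\bibitem[Ferns et~al.(2004)]{ferns2004}
Ferns, N., Panangaden, P., and Precup, D.
\newblock Metrics for finite Markov decision processes.
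\newblock In \emph{UAI}, 2004.

\bibitem[Grimm et~al.(2021)]{grimm2021}
Grimm, C., Barreto, A., Farquhar, G., Silver, D., and Singh, S.
\newblock Proper value equivalence.
\newblock In \emph{NeurIPS}, 2021.

\bibitem[Jiang(2024)]{jiang2024}
Jiang, N.
\newblock A note on loss functions and error compounding in model-based reinforcement learning.
\newblock arXiv:2404.09946, 2024.

\bibitem[Kearns et~al.(1999)]{kearns1999}
Kearns, M., Mansour, Y., and Ng, A.~Y.
\newblock Approximate planning in large POMDPs via reusable trajectories.
\newblock In \emph{NIPS}, 1999.

\bibitem[Krishnamurthy et~al.(2025)]{krishnamurthy2025}
Krishnamurthy, A., Li, G., and Sekhari, A.
\newblock The role of environment access in agnostic reinforcement learning.
\newblock arXiv:2504.05405, 2025.

\bibitem[Rockafellar \& Uryasev(2000)]{rockafellar2000}
Rockafellar, R.~T. and Uryasev, S.
\newblock Optimization of conditional value-at-risk.
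\newblock \emph{Journal of Risk}, 2(3):21--41, 2000.

\bibitem[Ross \& Bagnell(2012)]{ross2012}
Ross, S. and Bagnell, J.~A.
\newblock Agnostic system identification for model-based reinforcement learning.
\newblock In \emph{ICML}, 2012.

\bibitem[Scherrer \& Lesner(2012)]{scherrer2012}
Scherrer, B. and Lesner, B.
\newblock On the use of non-stationary policies for stationary infinite-horizon Markov decision processes.
\newblock In \emph{NIPS}, 2012.

\bibitem[Talvitie(2018)]{talvitie2018}
Talvitie, E.
\newblock Learning the reward function for a misspecified model.
\newblock In \emph{ICML}, 2018. arXiv:1801.09624.

\bibitem[Uehara \& Sun(2022)]{uehara2022}
Uehara, M. and Sun, W.
\newblock Pessimistic model-based offline reinforcement learning under partial coverage.
\newblock In \emph{ICLR}, 2022.

\bibitem[Vemula et~al.(2023)]{vemula2023}
Vemula, A., Song, Y., Singh, A., Bagnell, J.~A., and Choudhury, S.
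\newblock The virtues of laziness in model-based RL: A unified objective and algorithms.
\newblock In \emph{ICML}, 2023.

\bibitem[Voelcker et~al.(2025)]{voelcker2025}
Voelcker, C., Pedan, A., Ahmadian, A., Abachi, R., Gilitschenski, I., and Farahmand, A.-m.
\newblock Calibrated value-aware model learning with probabilistic environment models.
\newblock arXiv:2505.22772, 2025.

\bibitem[Xie et~al.(2021)]{xie2021}
Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P., and Agarwal, A.
\newblock Bellman-consistent pessimism for offline reinforcement learning.
\newblock In \emph{NeurIPS}, 2021.

\bibitem[Zinkevich(2003)]{zinkevich2003}
Zinkevich, M.
\newblock Online convex programming and generalized infinitesimal gradient ascent.
\newblock In \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Splice-and-Plan Details}

Algorithm~\ref{alg:main} estimates splice errors with the trajectory trees of \citet{kearns1999}. A tree has the state $x$ at its root. Each node at depth less than $k$ has one child per action, sampled independently from $P$, so a tree costs at most $2A^k$ queries. Following any rollout policy down a random tree produces a $k$-step trajectory with the same distribution as in the environment.

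Given a tree, a model $f$, and a rollout policy $\rho$, take the expectation over $\rho$'s action choices of
\[
\sum_{t=1}^k\gamma^{t-1}r_t + \gamma^kV_f^{\rho^{+k}}(s_{k+1}).
\]
This number lies in $[0,MH]$. Let $\hat\delta_f(x,\rho)$ be its average over $m$ independent trees, minus $V_f^\rho(x)$. For fixed $f$ and $\rho$, this is an unbiased estimate of $\delta_f(x,\rho)$. It is exact when $P$ is deterministic. Computing model values requires no queries.

\begin{algorithm}[ht]
\caption{Splice-and-Plan}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Online learner over $\cF\times[0,2MH]$, depth $k$, mismatch bound $c$, iterations $N$, trees per iteration $m$.
\FOR{$i = 1,\dots,N$}
\STATE Get a distribution $p_i$ over pairs $(f,\tau)$ from the learner.
\STATE Define the plan $\pi_i$ by $\pi_i(s) \in \argmax_{\rho\in\Pi}V_{p_i}^\rho(s)$.\label{line:plan}
\STATE Draw $s^{(i)}\sim\mu$ and let $\rho^{(i)} = \pi_i(s^{(i)})$.
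\STATE Draw a state $x^{(i)}\sim\nu$ and sample $m$ trees of depth $k$ from it.
\STATE Let $\sigma^{(i)} \in\argmax_{\rho\in\Pi}\hat\delta_{p_i}(x^{(i)},\rho)$.\label{line:check}
\STATE Give the learner the loss $\ell_i$ defined by \eqref{eq:loss} at $s^{(i)},\rho^{(i)},x^{(i)},\sigma^{(i)}$.
\ENDFOR
\STATE \textbf{return} the uniform mixture $\bar\pi$ of $\pi_1,\dots,\pi_N$.
\end{algorithmic}
\end{algorithm}

Write $\ell_i(p_i)$ for the mean of $\ell_i$ under $p_i$. The expected average regret is
\[
\epsilon_{rgt} = \sup_{f\in\cF,\ \tau\in[0,2MH]}\ \frac1N\sum_{i=1}^N\E\big[\ell_i(p_i) - \ell_i(f,\tau)\big].
\]
For the analysis, let $y^{(i)}$ be the state reached by a new, independent run of $\sigma^{(i)}$ for $k$ steps from $x^{(i)}$. The training distribution $\bar\xi$ is the distribution, averaged over the algorithm's randomness, of a uniformly chosen one of the $3N$ pairs
\[
\big(s^{(i)},\rho^{(i)}\big),\qquad \big(x^{(i)},\sigma^{(i)}\big),\qquad \big(y^{(i)},(\sigma^{(i)})^{+k}\big).
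\]

We use one standard fact about online learning \citep[Theorem 2.2]{cesabianchi2006}. Given $E$ experts and any sequence of $N$ loss functions with values in $[0,B]$, suitably tuned exponential weights has an average mean loss that exceeds the average loss of the best expert by at most $B\sqrt{\ln E/(2N)}$. The bound holds for every sequence, so $\ell_i$ may depend on $p_i$.

\subsection{Analysis of Splice-and-Plan}

The analysis has two halves. The learner's expected loss is never below the return of a covered plan. The expected loss of an accurate model is not much above the return of the algorithm's own plan.

\begin{lemma}\label{lem:learner}
For every plan $\pi$ with $c_\nu^\pi \le c$ and every $i$, $\ \E\ell_i(p_i) \ge J(\pi)$.
\end{lemma}
\begin{proof}
Condition on everything up to the choice of $p_i$, and let $\tau_i$ be the mean tolerance under $p_i$. The first term of $\ell_i(p_i)$ has expectation $J_{p_i}(\pi_i)$, which is at least $J_{p_i}(\pi)$ by line~\ref{line:plan}. The second term is $\tau_i/(1-\gamma^k)$. For the third, convexity of $(\cdot)_+$ and line~\ref{line:check} give
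\[
\E_{(f,\tau)\sim p_i}\big(\hat\delta_f(x^{(i)},\sigma^{(i)}) - \tau\big)_+ \ge \Big(\max_{\rho\in\Pi}\hat\delta_{p_i}(x^{(i)},\rho) - \tau_i\Big)_+.
\]
The right side is a convex function of the estimates, which are unbiased. By Jensen's inequality, its expectation over the trees is at least the same expression with $\delta_{p_i}$ in place of $\hat\delta_{p_i}$. The conditional expectation of $\ell_i(p_i)$ is therefore at least
\[
J_{p_i}(\pi) + \frac{\tau_i}{1-\gamma^k} + cH\E_{x\sim\nu}\Big(\max_{\rho\in\Pi}\delta_{p_i}(x,\rho) - \tau_i\Big)_+,
\]
which is at least $J(\pi)$ by Theorem~\ref{thm:bound}.
\end{proof}

\begin{lemma}\label{lem:comparator}
For every $f\in\cF$ and $\epsilon\in[0,MH]$, with $\tau = (1+\gamma^k)\epsilon$,
\[
\frac1N\sum_{i=1}^N\E\ell_i(f,\tau) \le \E J(\bar\pi) + \frac{2\epsilon}{1-\gamma^k} + 3cH\E_{\bar\xi}(h_f - \epsilon)_+ + \epsilon_{smp}.
\]
\end{lemma}
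\begin{proof}
Abbreviate $e(s,\rho) = (h_f(s,\rho) - \epsilon)_+$. Since $s^{(i)}$ is independent of $\pi_i$, Lemma~\ref{lem:coupling} gives
\begin{equation}\label{eq:first}
\E V_f^{\rho^{(i)}}(s^{(i)}) \le \E J(\pi_i) + \epsilon + \E e(s^{(i)},\rho^{(i)}).
\end{equation}
Next, let $Z_i = \max_{\rho\in\Pi}\big(\hat\delta_f(x^{(i)},\rho) - \delta_f(x^{(i)},\rho)\big)_+$. In the deterministic setting $Z_i = 0$. In the stochastic setting, given $x^{(i)}$, it is the maximum of $|\Pi| + 1$ centered variables, one of which is the constant $0$. By Hoeffding's lemma each is sub-Gaussian with variance proxy $(MH)^2/(4m)$. The sub-Gaussian maximal inequality gives $\E Z_i \le MH\sqrt{\ln(1+|\Pi|)/(2m)}$. In both settings, then, $cH\E Z_i \le \epsilon_{smp}$.

By \eqref{eq:excess},
\begin{equation}\label{eq:third}
\E\big(\hat\delta_f(x^{(i)},\sigma^{(i)}) - \tau\big)_+ \le \E e(x^{(i)},\sigma^{(i)}) + \gamma^k\E e\big(y^{(i)},(\sigma^{(i)})^{+k}\big) + \E Z_i.
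\end{equation}
Substitute \eqref{eq:first} and \eqref{eq:third} into \eqref{eq:loss} and average over $i$. Each of the three terms involving $e$ has coefficient at most $cH$, so together they contribute at most $3cH\E_{\bar\xi}e$. The terms proportional to $\epsilon$ sum to
\[
\epsilon + \frac{(1+\gamma^k)\epsilon}{1-\gamma^k} = \frac{2\epsilon}{1-\gamma^k}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first inequality follows from Lemma~\ref{lem:learner}, the definition of $\epsilon_{rgt}$, and Lemma~\ref{lem:comparator}.

For finite $\cF$, run exponential weights over $\cF\times\{2MHj/N : j = 1,\dots,N\}$. The losses are nonnegative and at most $MH + 2MH^2 + cMH^2 \le 4cMH^2$. Rounding a tolerance up to the grid increases a loss by at most $2MH^2/N$. This gives the stated regret. Finally, take $f$ to be the model that attains $\epsilon^*$ and take $\epsilon = \epsilon^*$, so that $(h_f - \epsilon)_+ = 0$.
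\end{proof}

The argument tolerates inexact optimization. Suppose that lines~\ref{line:plan} and~\ref{line:check} are always solved to within $\beta_1$ and $\beta_2$, respectively. Applying Theorem~\ref{thm:bound} with tolerance $\tau_i + \beta_2$ in Lemma~\ref{lem:learner} shows that the final bound grows by at most $\beta_1 + \beta_2/(1-\gamma^k)$.

It also covers infinite classes. Suppose that the dynamics model is fixed and that the reward is linear in bounded features, with weights in a compact convex set. Then $V_f^\rho$ and $\hat\delta_f$ are affine in the weights, so \eqref{eq:loss} is jointly convex and Lipschitz in the weights and $\tau$. Online gradient descent has $\epsilon_{rgt} = O(N^{-1/2})$ for such losses \citep{zinkevich2003}, and each $p_i$ is then concentrated on a single model.

\subsection{Analysis of the Forward-Only Variant}

\begin{proof}[Proof of Theorem~\ref{thm:forward}]
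The algorithm has two phases. In the first, it draws $K$ independent pairs $(x,u)$, with $x\sim\nu$ and $u$ uniform on $\cA^k$, and executes $u$ from $x$. Since $P$ is deterministic, this single rollout determines $\delta_f(x,uw)$ for every model $f$ and every continuation $w\in\Pi$. It therefore determines
\[
\Delta_f(x,u) = \max_{w\in\Pi}\big(\delta_f(x,uw)\big)_+ \in [0,MH].
\]
Let $\tau_f$ be the largest value of $\Delta_f$ among the $K$ pairs.

In the second phase, the algorithm runs exponential weights over $\cF$ for $N$ iterations. It defines $\pi_i$, $s^{(i)}$, $\rho^{(i)}$, and $\bar\pi$ as in Algorithm~\ref{alg:main}, and uses the losses
\[
\ell_i(f) = V_f^{\rho^{(i)}}(s^{(i)}) + \frac{\tau_f}{1-\gamma^k} \in [0,2MH^2].
\]

Let $S_f(z) = \Pr(\Delta_f(x,u) > z)$ for a new random pair $(x,u)$, and let $U = \max_fS_f(\tau_f)$. For $\lambda \in [0,1]$, a single pair satisfies $S_f(\Delta_f(x,u)) > \lambda$ with probability at most $1-\lambda$. Since $S_f$ is nonincreasing, $S_f(\tau_f) > \lambda$ requires all $K$ pairs to satisfy this. Hence
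\[
\E U \le \int_0^\infty\min\{1,\ |\cF|e^{-K\lambda}\}\,d\lambda = \frac{1+\ln|\cF|}{K}.
\]

Condition on the first phase. Bounding a maximum over $u$ by a sum, we have for every $f$
\[
\E_{x\sim\nu}\Big(\max_{\rho\in\Pi}\delta_f(x,\rho) - \tau_f\Big)_+ \le \sum_{u\in\cA^k}\E_{x\sim\nu}\big(\Delta_f(x,u) - \tau_f\big)_+ \le MHA^kU.
\]
We may assume that $c_\nu^\pi < \infty$. Theorem~\ref{thm:bound} then gives, for every $f$,
\[
J(\pi) \le J_f(\pi) + \frac{\tau_f}{1-\gamma^k} + c_\nu^\pi MH^2A^kU.
\]
Average over $f\sim p_i$, use $J_{p_i}(\pi) \le J_{p_i}(\pi_i)$, and take expectations. For every $i$ this yields
\[
J(\pi) \le \E\ell_i(p_i) + c_\nu^\pi MH^2A^k\E U.
\]

Now let $f^*$ attain $\epsilon^*$. Lemma~\ref{lem:splice} gives $\tau_{f^*} \le (1+\gamma^k)\epsilon^*$, and together with Lemma~\ref{lem:coupling} this gives
\[
\E\ell_i(f^*) \le \E J(\pi_i) + \frac{2\epsilon^*}{1-\gamma^k}.
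\]
The average regret against $f^*$ is at most $MH^2\sqrt{2\ln|\cF|/N}$. Averaging the last two displays over $i$ and inserting the bound on $\E U$ completes the proof.
\end{proof}

\end{document}
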